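# On the iteration complexity of the fixed point method for GPS localization and circle fitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case exponent of the number of iterations that the fixed point method of Beck and Pan needs to reach a step of length at most $\varepsilon$ times the radius of the data. The dimension $n\ge2$ is fixed, the bounds are uniform in the number and positions of the points, and Beck and Pan's condition for attainment of the minimum is assumed. With their initialization procedure, run with a first trial step no longer than the data radius, the exponent of $1/\varepsilon$ is $\max\{4/3,\,2-2/n\}$. The upper and lower bounds match up to a constant for $n=2$ and up to an arbitrarily small power of $\varepsilon$ for $n\ge3$. If the method is instead started at the squared least squares solution, the worst case is $\Theta(\varepsilon^{-(2-1/n)})$. In three dimensions the procedure thus lowers the exponent from $5/3$ to $4/3$. All lower bounds hold already for circle fitting with $O(\varepsilon^{-2})$ points.

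**Key words.** GPS localization, circle fitting, fixed point method, worst-case complexity, quantitative Morse–Sard theorem

**AMS subject classifications.** 90C26, 90C60, 65K05

## 1. Introduction

A receiver at an unknown position $x\in\mathbb R^n$ measures pseudoranges $d_i\approx\|x-a_i\|-r$ to known points $a_1,\dots,a_m$, where $r$ is an unknown common bias. The least squares estimate solves

$$\min_{x,\ r\ge0}\ \sum_{i=1}^m(\|x-a_i\|-d_i-r)^2. \tag{1.1}$$

When all $d_i$ vanish, this is the problem of fitting a circle, meaning a sphere in $\mathbb R^n$, to the points $a_i$.

Beck and Pan [1] treat (1.1) by a fixed point method, which they start in two ways. Their experiments start at the solution of the tractable squared least squares (SLS) problem. Their convergence theorem is accompanied by an initialization procedure that keeps the iterates bounded and away from the points of nondifferentiability. The theorem shows that limit points are stationary but gives no rate. We ask for the best rate that can be added to it.

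Iterations of this type go back to Landau [11] for circle fitting, where they are compared numerically with other methods in [8], and to Beck, Teboulle, and Chikishev [2] for source localization. For the latter problem, convergence of the whole sequence is proved for a related scheme in [12], and strong convexity is established under conditions on the geometry and the noise in [13].

The only bound we know that holds uniformly over the data is the $O(\varepsilon^{-2})$ estimate implied by sufficient decrease. For general smooth functions this estimate is sharp for steepest descent [7], and it is essentially optimal among first-order methods in high dimension [6] and in each fixed dimension at least six [10]. Those examples are not of the form (1.1), and for (1.1) the exponent turns out to be smaller than 2.

**Table 1.** *Worst-case exponent of $1/\varepsilon$ under the assumptions of section 2. For the procedure with $n\ge3$, the upper bound has an arbitrarily small loss in the exponent.*

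| Starting rule | $n=2$ | $n=3$ | $n\ge4$ |
|---|---|---|---|
| Initialization procedure | $4/3$ | $4/3$ | $2-2/n$ |
| SLS solution | $3/2$ | $5/3$ | $2-1/n$ |

The procedure was designed to make the method well defined, but it also improves the worst case by a power of $\varepsilon$ in every dimension. The reason is that nearly stationary points whose value lies well below that of every data point form a set of essentially codimension one.

Section 2 fixes the setting. Section 3 proves the upper bounds, using Yomdin's approach to near-critical values [17, 18] and adaptive partitions in the style of Birman and Solomyak [3]. Yomdin's approach was applied to functions of low regularity in [4]. Section 4 shows that a small perturbation of a constant can be realized exactly, on a ball, as the circle fitting objective of a compactly supported distribution. Section 5 combines this with a quantitative variant of Whitney's example [16] to prove the lower bounds.

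## 2. Problem formulation

As in [1], we take $\min_i d_i=0$. We write $\mathbb E$ and $\operatorname{Var}$ for the mean and variance over the $m$ pairs $(a,d)=(a_i,d_i)$, and $\mathcal A$ for the set of data points. Let $u_a(x)=(x-a)/\|x-a\|$, with $u_a(a)=0$, and put

$$S(x)=\mathbb E(\|x-a\|-d),\qquad r=\max\{S,0\},\qquad U=\mathbb E\,u_a,\qquad W=\mathbb E\,(d\,u_a).$$

Eliminating the bias from (1.1) and dividing by $m$ gives

$$F(x)=\mathbb E(\|x-a\|-d-r(x))^2 .$$

The fixed point method is

$$x_{k+1}=x_k-v(x_k),\qquad v(x)=x-\mathbb Ea-r(x)U(x)-W(x).$$

Off $\mathcal A$, the function $F$ is continuously differentiable and $\nabla F=2v$. Define the data radius and the stopping index by

$$R=\max_i\max\{\|a_i-\mathbb Ea\|,\,d_i\},\qquad K(\varepsilon)=\min\{k:\|x_{k+1}-x_k\|\le\varepsilon R\},\quad 0<\varepsilon\le1.$$

### 2.1. The two starting rules

By [1, Proposition 4.1],

$$\lambda:=\liminf_{\|x\|\to\infty}F(x)=\min_{\|u\|=1}\operatorname{Var}(u^Ta+d).$$

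The point $x_{\rm sls}$ is the $x$-part of a minimizer of $\mathbb E(\|x-a\|^2-(\varrho+d)^2)^2$ over $(x,\varrho)\in\mathbb R^{n+1}$. For circle fitting, [1, Theorem 3.5] gives

$$x_{\rm sls}=\tfrac12\operatorname{Cov}(a)^{-1}\operatorname{Cov}(a,\|a\|^2). \tag{2.1}$$

We work under the standing assumptions of [1, section 5].

**Assumption A.** The data points affinely span $\mathbb R^n$, the point $x_{\rm sls}$ exists, and $F(x_{\rm sls})<\lambda$.

**Rule S.** Take $x_0=x_{\rm sls}$.

**Rule P** [1, section 5.3]. Let $a_*$ minimize $F$ over $\mathcal A$. If $\lambda\le F(a_*)$, take $x_0=x_{\rm sls}$. Otherwise choose a unit descent direction $z$ at $a_*$, and let $x_0$ be the first of $a_*+z,\ a_*+z/2,\dots$ with value below $F(a_*)$.

Whenever Rule P is used, we assume that the direction $z$ exists if it is needed. This always holds for circle fitting [1, Lemma 5.1]. The rule depends on the unit of length, and we assume $R\ge1$, so that its first trial step is at most $R$. Its output satisfies

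$$F(x_0)<\min\{\lambda,F(a_1),\dots,F(a_m)\}. \tag{2.2}$$

### 2.2. Sufficient decrease

Since $r(x)+d\ge0$ and $\|y-a\|\ge u_a(x)^T(y-a)$, we have

$$F(y)\le\mathbb E\big[\|y-a\|^2-2(r(x)+d)\,u_a(x)^T(y-a)+(r(x)+d)^2\big].$$

This is the majorization of [1, Lemma A.1], and it can be written as

$$F(y)\le F(x)+2v(x)^T(y-x)+\|y-x\|^2\qquad\text{for all }x,y. \tag{2.3}$$

In particular,

$$F(x_k)-F(x_{k+1})\ge\|v(x_k)\|^2. \tag{2.4}$$

Below, $c$ and $C$ denote positive constants that depend only on $n$ and on explicitly chosen fixed parameters. Balls $B(x,\rho)$ are closed, and $B_\rho=B(0,\rho)$.

## 3. Upper bounds

In this section we translate and rescale so that $\mathbb Ea=0$ and $R=1$, and we assume $F(x_0)<\lambda$. Then

$$\sum_k\|v(x_k)\|^2\le\lambda\le4. \tag{3.1}$$

For $X\subseteq\mathbb R^n$ let

$$N_\delta(X)=\#\{k:\ x_k\in X,\ \delta/2<\|v(x_k)\|\le\delta\}.$$

By (2.4), the values $F(x_k)$ at these indices are $\delta^2/4$-separated. By (3.1), we may assume in all estimates of $N_\delta$ that $\delta$ is smaller than any given constant.

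### 3.1. Counting steps on one cell

A semialgebraic set or map has *bounded format* if it is described by a bounded number of polynomial relations of bounded degree. The coefficients are unrestricted. We use the following fact [18, Chapter 4]. A compact set of bounded format in a ball of radius $\ell$ has at most $C$ connected components, and any two points of a component are joined within it by a piecewise smooth arc of length at most $C\ell$.

**Lemma 3.1.** *Let $Q$ be a compact set in a ball of radius $\ell$, and let $V:Q\to\mathbb R^n$ be continuous. Suppose that both have bounded format and that $\|v-V\|\le C_0\delta$ on $Q$. Then $N_\delta(Q)\le C(1+\ell/\delta)$.*

*Proof.* The iterates being counted lie in $Z=\{x\in Q:\|V(x)\|\le(C_0+1)\delta\}$, and $\|v\|\le C\delta$ on $Z$. An arc meets $\mathcal A$ finitely often, so we may integrate $\nabla F=2v$ along it. Hence $F(Z)$ is covered by $C$ intervals of length $C\delta\ell$. Each contains at most $C(1+\ell/\delta)$ of the separated values. ∎

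### 3.2. Steps far from the data

Let $Q_0=[-8,8]^n$.

**Lemma 3.2.** *For $\|x\|\ge4$,*

$$F(x)\ge\lambda-C\|x\|^{-1},\qquad 2x^Tv(x)\ge\lambda-F(x)-C\|x\|^{-2}. \tag{3.2}$$

*Moreover, $N_\delta(B_\rho\setminus Q_0)\le C(\delta^{-4/3}+\rho/\delta)$ for every $\rho\ge1$.*

*Proof.* Write $x=u/t$ with $\|u\|=1$ and $0<t\le1/4$. Here $S(x)>0$, so $F(x)=\operatorname{Var}(\|x-a\|-\|x\|-d)=\Phi(u,t)$, where

$$\Phi(u,t)=\operatorname{Var}\left(\frac{t\|a\|^2-2u^Ta}{1+\sqrt{1-2t\,u^Ta+t^2\|a\|^2}}-d\right).$$

On $\{\|u\|\le3/2,\ 0\le t\le1/4\}$, each derivative of $\Phi$ is bounded independently of the data. Also $\Phi(u,0)\ge\lambda$ for unit $u$, and

$$2v(x)=t(I-uu^T)\nabla_u\Phi-t^2(\partial_t\Phi)\,u. \tag{3.3}$$

Thus $2x^Tv=-t\,\partial_t\Phi$. Expanding $\Phi(u,0)$ about $(u,t)$ to orders zero and one gives (3.2).

Put $D=6n$. By (3.3), $\|\nabla^Dv\|\le C$ for $\|x\|\ge4$. Cover $B_{\delta^{-1/D}}\setminus Q_0$ by $C\delta^{-2n/D}=C\delta^{-1/3}$ balls of radius $\delta^{1/D}$ centered in that set. On each ball, a Taylor polynomial approximates $v$ within $C\delta$. By Lemma 3.1, these balls contribute at most $C\delta^{-4/3}$ in total.

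On the shell $\delta^{-1/D}\le\|x\|\le\rho$, expand (3.3) in powers of $t$ up to order $D$. The coefficients are polynomials in $u$ of bounded degree, and the error is at most $Ct^D\le C\delta$. Lemma 3.1 therefore applies to the whole shell. ∎

### 3.3. Starting at the SLS solution

For a closed dyadic subcube $Q$ of $Q_0$, with side $s$ and center $c_Q$, put

$$M(Q)=\mathbb E\,(1+\|a-c_Q\|/s)^{-n-1}.$$

Summing over the cubes for each fixed $a$ gives

$$\sum_{Q\text{ of side }s}M(Q)\le C. \tag{3.4}$$

Let $Q^*=B(c_Q,2ns)$, and call $a$ *near* if $\|a-c_Q\|\le4ns$. For near $a$, let $p_a$ be the constant $\|c_Q-a\|$. For the other $a$, let $p_a$ be the Taylor polynomial of degree $n+1$ of $\|\cdot-a\|$ at $c_Q$. In the second case, on $Q^*$,

$$\big\|\nabla^j(\|\cdot-a\|-p_a)\big\|\le Cs^{n+2-j}\|a-c_Q\|^{-n-1},\qquad j=0,1,2. \tag{3.5}$$

Define the polynomials $S_Q=\mathbb E(p_a-d)$, $U_Q=\mathbb E\nabla p_a$, and $W_Q=\mathbb E(d\,\nabla p_a)$. The proportion of near points is at most $CM(Q)$. Hence, on $Q^*$,

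$$s^{-1}|S-S_Q|+\|U-U_Q\|+\|W-W_Q\|\le CM(Q). \tag{3.6}$$

**Theorem 3.3.** *Let $n\ge2$. For every instance of (1.1) and every $x_0$ with $F(x_0)<\lambda$,*

$$K(\varepsilon)\le C_n\,\varepsilon^{-(2-1/n)}.$$

*In particular, this holds for Rule S under Assumption A.*

*Proof.* Starting from $Q_0$, subdivide a cube whenever its side exceeds $\delta$ and $M(Q)>\delta$. All terminal cubes have side $s>\delta/2$. By (3.4), at most $C\min\{s^{-n},\delta^{-1}\}$ of them have side $s$.

Each terminal cube satisfies $N_\delta(Q)\le Cs/\delta$. If $M(Q)\le\delta$, this follows from (3.6) and Lemma 3.1 with $V=x-\max\{S_Q,0\}U_Q-W_Q$. If $s\le\delta$, then (2.3) shows that the values being counted differ by at most $C\delta^2$. Summing over dyadic $s$,

$$N_\delta(Q_0)\le C\delta^{-1}\sum_s\min\{s^{1-n},s/\delta\}\le C\delta^{-2+1/n}.$$

Now take $\rho=\delta^{-1/2}$. Lemma 3.2 gives $N_\delta(B_\rho\setminus Q_0)\le C\delta^{-3/2}$. Iterates outside $B_\rho$ have values in $[\lambda-C\delta^{1/2},\lambda]$, so they also contribute at most $C\delta^{-3/2}$. Since $3/2\le2-1/n$, summing over $\delta=2\varepsilon,4\varepsilon,\dots$ completes the proof. ∎

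### 3.4. Starting with the initialization procedure

Rule P improves both parts of the preceding count. We begin with the distant iterates.

**Lemma 3.4.** *Under Rule P, either $K(\varepsilon)\le\varepsilon^{-4/3}$, or $\|x_k\|\le C\varepsilon^{-1/3}$ for all $k\le K(\varepsilon)$.*

*Proof.* If $\lambda\le\varepsilon^{2/3}$, the first alternative follows from (3.1). Assume $\lambda>\varepsilon^{2/3}$.

We first bound $x_0$. Let $(x,\varrho)$ solve the SLS problem. Comparison with $(0,0)$ shows that its value is at most 1. Therefore $\|x\|^2-\varrho^2-2(a^Tx+\varrho d)$ has mean square at most 4, and so

$$\operatorname{Var}(a^Tx+\varrho d)\le1,\qquad\big|\|x\|^2-\varrho^2\big|\le2+2|\varrho|.$$

If $\|x\|\ge1$, the second inequality gives $\big|\|x\|-|\varrho|\big|\le2$. For a suitable sign we then have $\lambda\|x\|^2\le\operatorname{Var}(a^Tx\pm\|x\|d)\le9$. Thus $\|x_{\rm sls}\|\le3\varepsilon^{-1/3}$. The other possible output of Rule P has norm at most 2.

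Put $\rho=4\varepsilon^{-1/3}$. For $k\le K(\varepsilon)$ we have $\lambda-F(x_k)\ge k\varepsilon^2$. If $\|x_k\|\ge\rho$, then (3.2) gives

$$\|x_{k+1}\|^2-\|x_k\|^2\le C\varepsilon^{2/3}-k\varepsilon^2+\|v(x_k)\|^2.$$

By (3.1), the positive parts of the right side sum to at most $C\varepsilon^{-2/3}$. If $\|x_k\|<\rho$, then $\|x_{k+1}\|\le\rho+2$. Hence $\|x_k\|^2\le(\rho+2)^2+C\varepsilon^{-2/3}$ for all $k\le K(\varepsilon)$. ∎

We turn to the iterates in $Q_0$. Set

$$\gamma_n=\max\{4/3,\,2-2/n\},\qquad\zeta=\delta^{2-\gamma_n},\qquad\Lambda=\log(1/\delta),$$

$$X=\{x\in Q_0:\ \|v(x)\|\le\delta,\ F(x)\le F(a_*)-\zeta\}.$$

For $\ell$ an integer power of two, let $X_\ell=\{x\in X:\ell/2<\operatorname{dist}(x,\mathcal A)\le\ell\}$. If $X_\ell$ is nonempty, then $\ell\le C$, and (2.3) gives $\zeta\le2\delta\ell+\ell^2$. Since $\zeta\ge\delta^{2/3}$, it follows that $\ell^2\ge\zeta/2$ for small $\delta$.

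The next lemma is the codimension one statement mentioned in the introduction.

**Lemma 3.5.** *Let $\kappa=\zeta/\ell^2$. Every $4\ell$-separated set $Y\subseteq X_\ell$ satisfies*

$$|Y|\le C\Lambda^3\,\ell^{1-n}\,\kappa^{-1/(n-1)}.$$

*Proof.* We may assume that $Y$ is nonempty, so that $\kappa\le2$. We may also assume $\ell\le1$, since otherwise $|Y|\le C$. Let $\theta>0$ be a small constant depending only on $n$. In expressions of the form $C\theta$ below, $C$ is independent of $\theta$. Since $\kappa\ell\ge\zeta$, we may assume $\delta\le\theta\kappa\ell$.

*Step 1: removing the positive part.* The set $\{S\le0\}$ is convex and lies in $B_1$, so the $2\ell$-neighborhood of its boundary has volume at most $C\ell$. Discard the at most $C\ell^{1-n}$ points $x\in Y$ for which $B(x,\ell)$ meets this boundary. For each remaining $x$ there is $b\in\{0,1\}$ such that, on $B(x,\ell)$, the map $v$ equals

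$$v^b(y)=y-W(y)-b\,S(y)U(y).$$

We treat the two values of $b$ separately. The mean value theorem on the segment from $x$ to its nearest data point gives

$$\|v^b(y)\|\ge\kappa\ell/2\quad\text{for some }y\in B(x,\ell). \tag{3.7}$$

*Step 2: assigning points to cubes.* Call a dyadic cube of side $s$ *heavy* if $M(Q)>\theta\kappa s/\Lambda$. By (3.4), the number of heavy cubes of side $s$ is at most

$$C\min\{s^{-n},\Lambda/(\kappa s)\}\le C\Lambda\,s^{1-n}\kappa^{-1/(n-1)}. \tag{3.8}$$

Here the minimum is bounded by the geometric mean with weights $(n-2)/(n-1)$ and $1/(n-1)$.

For $x\in Y$, choose a nested chain of dyadic cubes $Q_t\ni x$ of sides $t=\ell,2\ell,\dots,16$. A cube of side $\ell$ contains at most $C$ points of $Y$, so (3.8) bounds the number of $x$ for which $Q_\ell$ is heavy. Assign every other $x$ to the last cube of its chain before the first heavy one, or to $Q_0$ if none is heavy.

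Each assigned cube is $Q_0$ or a child of a heavy cube, and there are at most $C\Lambda$ possible sides. It therefore suffices to show that the set $Y_Q$ of points assigned to a cube $Q$ of side $s$ satisfies

$$|Y_Q|\le C\Lambda(s/\ell)^{n-1}. \tag{3.9}$$

*Step 3: passing to a polynomial.* Let $P(y)=y-W_Q(y)-bS_Q(y)U_Q(y)$, a polynomial map of degree at most $2n+1$, and let $w=v^b-P$. For $x\in Y_Q$ put

$$e(x)=\frac{M(Q)}s+\mathbb E\,\frac{\mathbf 1\{a\text{ is near}\}}{\|x-a\|}.$$

A near point satisfies $\ell/2<\|x-a\|\le Cs$, so its distance from $x$ is comparable to the side of some $Q_t$ with $t\le s$. None of these cubes is heavy. Hence

$$e(x)\le C\sum_{\ell\le t\le s}M(Q_t)/t\le C\theta\kappa.$$

For near points use $\|u_a(y)-u_a(x)\|\le2\|y-x\|/\|x-a\|$, and for the others use (3.5). It follows that $U-U_Q$ and $W-W_Q$ change by at most $Ce(x)\|y-x\|$ between $x$ and any $y\in Q^*$. The same bound holds for

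$$SU-S_QU_Q=S(U-U_Q)+(S-S_Q)U_Q.$$

Indeed, on $Q^*$ the function $S$ is bounded and 1-Lipschitz, $S-S_Q$ is $CM(Q)$-Lipschitz, (3.6) holds, and the polynomial $U_Q$ is bounded by $C$ and hence $C/s$-Lipschitz. We conclude that

$$\|w(y)-w(x)\|\le C\theta\kappa\|y-x\|\qquad(x\in Y_Q,\ y\in Q^*).$$

Combining this with (3.7) and with $\|v^b\|\le\delta$ on $Y_Q$, we get for all $x,x'\in Y_Q$

$$\|P(x)-P(x')\|\le C\theta\kappa\|x-x'\|,\qquad\mu(x):=\max_{B(x,\ell)}\|\nabla P\|\ge\kappa/4. \tag{3.10}$$

Also $\mu(x)\le C/s$, because $P$ is bounded by $C$ on $Q^*$.

*Step 4: counting along lines.* Fix a finite set of unit vectors such that no nonzero polynomial of degree at most $2n+1$ vanishes on all the lines they span. By equivalence of norms on polynomials, for each $x\in Y_Q$ there are a vector $z$ in this set, an index $i$, and $t\in[0,\ell]$ with

$$|\partial_zP_i(x+tz)|\ge c_1\mu(x).$$

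For the same reason, $\|\nabla P\|+\ell\|\nabla^2P\|\le C\mu(x)$ on $B(x,2\ell)$.

Split $Y_Q$ into at most $C\Lambda$ classes, on each of which $z$ and $i$ are fixed and $\mu_0\le\mu(x)<2\mu_0$ for some $\mu_0\ge\kappa/4$. For one class, choose $C(s/\theta\ell)^{n-1}$ lines parallel to $z$ such that every point of $Q$ is within $\theta\ell$ of one of them. Project each $x$ of the class to a point $\hat x$ on such a line.

For small $\theta$, the segment from $\hat x$ to $\hat x+\ell z$ contains a point where $|\partial_zP_i|\ge c_1\mu_0/2$. Two projections on the same line are at least $2\ell$ apart, and (3.10) gives

$$|P_i(\hat x)-P_i(\hat x')|\le C\theta\mu_0\|\hat x-\hat x'\|.$$

So between them there is also a point where $|\partial_zP_i|<c_1\mu_0/4$.

Thus $(\partial_zP_i)^2-(c_1\mu_0/4)^2$ changes sign between any two consecutive projections. Its degree is at most $4n$, so each line carries at most $4n+1$ projections. This proves (3.9). ∎

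**Theorem 3.6.** *Suppose that Assumption A holds and that Rule P is used as specified in section 2.1. If $n=2$, then $K(\varepsilon)\le C\varepsilon^{-4/3}$. If $n\ge3$, then for every $\eta>0$,*

$$K(\varepsilon)\le C_{n,\eta}\,\varepsilon^{-(2-2/n)-\eta}.$$

*Proof.* By (2.2), the iterates counted by $N_\delta(Q_0\setminus X)$ have values in an interval of length $\zeta$. Hence $N_\delta(Q_0\setminus X)\le C\delta^{-\gamma_n}$.

Let $Y$ be a maximal $4\ell$-separated subset of $X_\ell$, and fix a large integer $D$. Cover $X_\ell$ by $C|Y|\delta^{-n/D}$ balls of radius $\delta^{1/D}\ell/4$ centered in $X_\ell$. These balls stay at distance at least $\ell/4$ from $\mathcal A$, so the derivatives of order $D$ of $S,U,W$ are at most $C\ell^{-D}$ on them. Replacing $S,U,W$ by Taylor polynomials therefore approximates $v$ within $C\delta$. Lemma 3.1 gives

$$N_\delta(X_\ell)\le C\delta^{-1-n/D}\,\ell\,|Y|.$$

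For $n\ge3$, Lemma 3.5 yields

$$\ell|Y|\le C\Lambda^3\ell^{\,2-n+2/(n-1)}\zeta^{-1/(n-1)}\le C\Lambda^3\zeta^{1-n/2}=C\Lambda^3\delta^{2/n-1},$$

because the exponent of $\ell$ is nonpositive and $\ell^2\ge\zeta/2$. For $n=2$ we also use $|Y|\le C\ell^{-2}$ and obtain

$$\ell|Y|\le C\min\{\ell^{-1},\Lambda^3\ell^2/\zeta\}\le C\Lambda\zeta^{-1/3}=C\Lambda\delta^{-2/9}.$$

There are at most $C\Lambda$ values of $\ell$. Taking $D$ large gives $N_\delta(Q_0)\le C\delta^{-\gamma_n-\eta}$, where $\eta=0$ is allowed for $n=2$.

By Lemma 3.4, we may assume that all iterates up to index $K(\varepsilon)$ lie in a ball of radius $C\varepsilon^{-1/3}$. By Lemma 3.2, the part of this ball outside $Q_0$ contributes at most $C(\delta^{-4/3}+\varepsilon^{-1/3}/\delta)$. Sum over $\delta=2\varepsilon,4\varepsilon,\dots$. ∎

## 4. Circle fitting problems with a prescribed objective

From now on $d_i=0$. Write $\langle x\rangle=\sqrt{1+\|x\|^2}$ and $\mathcal I\nu(x)=\int\|x-a\|\,d\nu(a)$. For a probability measure $\nu$ with mean zero and finite variance, the circle fitting objective is

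$$F_\nu(x)=\operatorname{Var}_\nu\|x-a\|=c_\nu+\langle x\rangle^2-(\mathcal I\nu(x))^2,\qquad c_\nu=\int\|a\|^2d\nu-1. \tag{4.1}$$

The corresponding displacement is $v_\nu(x)=x-\mathcal I\nu(x)\int u_a(x)\,d\nu(a)$.

### 4.1. A distribution for which every center is optimal

Let $\psi_0$ be the probability density proportional to $\langle a\rangle^{-2n-1}$. It is a scaled Student density with $n+1$ degrees of freedom. The following identity is known from the extremals of the reversed Hardy–Littlewood–Sobolev inequality [9].

**Lemma 4.1.** *We have $\mathcal I\psi_0(x)=\langle x\rangle$. Consequently $F_{\psi_0}$ is constant.*

*Proof.* Under stereographic projection, chordal distance on the unit sphere of $\mathbb R^{n+1}$ becomes $2\|x-a\|/(\langle x\rangle\langle a\rangle)$, and surface measure becomes $2^n\langle a\rangle^{-2n}da$. The mean chordal distance from a point of the sphere does not depend on the point. So $\mathcal I\psi_0(x)/\langle x\rangle$ is constant, and it tends to 1 at infinity. ∎

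### 4.2. Perturbation and truncation

Let $\mathcal L$ be a constant multiple of $(-\Delta)^{(n+1)/2}$. For smooth $\varphi$ supported in $B_2$, the singular integral formula for $(-\Delta)^{1/2}$ gives $\|\mathcal L\varphi\|_\infty\le C\|\varphi\|_{C^{n+2}}$ and

$$\mathcal L\varphi(a)=c'\int\varphi(y)\|a-y\|^{-2n-1}dy\qquad(\|a\|\ge3), \tag{4.2}$$

with $c'=0$ for odd $n$. The moments of $\mathcal L\varphi$ of order at most $n$ vanish, because its Fourier transform vanishes to order $n+1$ at the origin.

We normalize $\mathcal L$ so that

$$\mathcal I\mathcal L\varphi=\varphi. \tag{4.3}$$

To see that this is possible, note that $\Delta\mathcal I$ is convolution with $(n-1)\|x\|^{-1}$, a multiple of the Riesz potential $(-\Delta)^{-(n-1)/2}$ [14, Chapter V]. With the right constant, $\mathcal I\mathcal L\varphi-\varphi$ is therefore harmonic. It tends to zero at infinity because $\mathcal L\varphi$ has zero mass and zero first moment, so it vanishes.

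Put $\|\varphi\|_*=\|\varphi\|_\infty+\|\mathcal L\varphi\|_\infty$. By (4.2), $|\mathcal L\varphi|\le C\|\varphi\|_*\psi_0$.

**Proposition 4.2.** *Let $\varphi_0$ be smooth and supported in $B_1$. If $\|\varphi_0\|_*$ and $1/L$ are smaller than a constant depending only on $n$, then there is a probability measure $\nu$ on $B_L$ with mean zero such that:*

*(a) $\mathcal I\nu=\langle x\rangle+\varphi_0$ on $B_1$;*

*(b) in the interior of $B_L$, $\nu$ has a density $\psi$ with $|\psi/\psi_0-1|\le C(\|\varphi_0\|_*+L^{-n})$;*

*(c) $|F_\nu-c_\nu|\le CL^{1-n}$ outside $B_1$;*

*(d) $\big\|\int\|a\|^2a\,d\nu\big\|\le C_L\sup_x|\varphi_0(x)-\varphi_0(-x)|$.*

*The constants in (b) and (c) do not depend on $L$.*

*Proof.* For continuous $\varphi$ supported in $B_2$, let $\mu_\varphi$ be the signed measure on $\{\|a\|>L\}$ with density $\psi_0+\mathcal L\varphi$, where $\mathcal L\varphi$ is given by (4.2). Let $\tilde\mu_\varphi$ be the measure on the sphere $\|a\|=L$ whose density relative to the uniform probability measure is

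$$\mu_\varphi(\mathbb R^n)+nL^{-2}a^T\!\int y\,d\mu_\varphi(y).$$

The two measures have the same mass and first moment. When $\|\varphi\|_\infty$ is small, the first term above is of order $L^{-n-1}$ and the second is $O(\|\varphi\|_\infty L^{-n-1})$, so $\tilde\mu_\varphi\ge0$.

The map $J(\varphi)=\mathcal I(\mu_\varphi-\tilde\mu_\varphi)$ is affine. Its values are smooth near $B_2$, and

$$\|J(0)\|_{C^{n+2}(B_2)}\le CL^{-n},\qquad\|J(\varphi)-J(0)\|_{C^{n+2}(B_2)}\le CL^{-n}\|\varphi\|_\infty.$$

Fix a smooth radial cutoff $\chi$ supported in $B_2$ and equal to 1 on $B_1$. For large $L$, the contraction principle in the supremum norm solves

$$\varphi=\varphi_0+\chi J(\varphi).$$

The solution is smooth, and $\|\varphi-\varphi_0\|_*\le CL^{-n}$. Define

$$\nu=(\psi_0+\mathcal L\varphi)\,da-\mu_\varphi+\tilde\mu_\varphi.$$

This is a probability measure on $B_L$ with mean zero, and it satisfies (b). By Lemma 4.1 and (4.3),

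$$\mathcal I\nu=\langle x\rangle+\varphi_0-(1-\chi)J(\varphi),$$

which gives (a).

For all $a$ and all $x\ne0$,

$$\big|\,\|x-a\|-\|x\|+x^Ta/\|x\|\,\big|\le C\|a\|^2/\|x\|.$$

Hence $|J(\varphi)(x)|\le CL^{1-n}/\|x\|$, and (c) follows from (4.1).

For (d), note that $\varphi$ is a 2-Lipschitz function of $\varphi_0$ in the supremum norm. If $\varphi_0$ is even, then $\nu$ is symmetric and its third moments vanish. It remains to check that each moment of $\nu$ is $C_L$-Lipschitz in $\varphi$. For $\tilde\mu_\varphi$ this follows from (4.2). For the density, take a monomial $q$ and a cutoff $\chi'$ supported in $B_4$ and equal to 1 on $B_3$. Then

$$\int_{B_L}q\,\mathcal L\varphi=\int\varphi\,\mathcal L(\chi'q)+\int_{B_L}(1-\chi')q\,\mathcal L\varphi,$$

and both terms are bounded by $C_L\|\varphi\|_\infty$. Comparing $\varphi_0$ with its even part proves (d). ∎

## 5. Lower bounds

### 5.1. Four points in the plane

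*Example 5.1.* Let $\sigma=\varepsilon^{1/3}$ be small, and take the points

$$(-1,\sigma),\quad(1,\sigma),\quad(0,0),\quad(0,-2\sigma).$$

Their mean is zero and their covariance is $\operatorname{diag}(1/2,\,3\sigma^2/2)$. Thus $\lambda=3\sigma^2/2$ and $R=\sqrt{1+\sigma^2}$. By (2.1), $x_{\rm sls}=(0,\frac1{6\sigma}-\frac\sigma2)$. For $t>0$,

$$F(0,t)=\frac{\sigma^2}2+\frac{w(t)^2}4,\qquad w(t)=\sqrt{(t-\sigma)^2+1}-t-\sigma.$$

On the interval $\frac1{7\sigma}\le t\le\frac1{5\sigma}$ we have

$$w=\frac1{2t}-2\sigma+O(\sigma^3),\qquad w'=-\frac1{2t^2}+O(\sigma^4).$$

In particular $0<w<2\sigma$ there, so Assumption A holds. As $\sigma\to0$, the values $F(a_i)$ tend to $1/2$ or $1/4$, so Rule P returns $x_{\rm sls}$.

By symmetry the iterates stay on the vertical axis. Within the interval, each step increases $t$ by $-ww'/4\in[1.5\sigma^3,10\sigma^3]$, which exceeds $\varepsilon R$. To leave the interval, $t$ must increase by at least $1/(30\sigma)$. Therefore

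$$K(\varepsilon)\ge\varepsilon^{-4/3}/300.$$

### 5.2. A slow function

The other lower bounds use a function with a long, folded valley. Its construction is given in the appendix. For $s=p+\frac12$, we write $C^s$ for the Hölder space $C^{p,1/2}$.

**Lemma 5.2.** *Let $p\ge2$ and $s=p+\frac12$. There are constants $c_0>0$ and $\sigma_0\in(0,1/10]$ with the following property. For every sufficiently small $h=c_0/N$, with $N$ a power of two, there is a function $H:\mathbb R^p\to\mathbb R$ such that:*

*(a) $\|H\|_{C^s}\le C$, and $|H|\le Ch^{1/2}$ on $B_1$.*

*(b) Let $0<\tau\le1$, $\|z_0\|\le\sigma_0h$, and $z_{k+1}=z_k-\tau(\nabla H(z_k)+e_k)$, where $\|e_k\|\le\sigma_0h^{s-1}$ whenever $z_0,\dots,z_k\in B_{1/5}$. Then for all $k\le c\,h^{2-s-p}/\tau$,*

$$z_k\in B_{1/5},\qquad\|z_{k+1}-z_k\|\ge\tau h^{s-1}/3.$$

### 5.3. Sharpness of the exponents

For Rule S the valley fills an $n$-dimensional region. For Rule P it is folded inside a hyperplane, and the data are moved off that hyperplane, as Lemma 3.5 suggests.

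**Theorem 5.3.** *Let $n\ge2$. For every sufficiently small $\varepsilon$ there are circle fitting instances in $\mathbb R^n$, with $O(\varepsilon^{-2})$ points and satisfying Assumption A, for which respectively:*

*(a) Rule S gives $K(\varepsilon)\ge c_n\,\varepsilon^{-(2-1/n)}$;*

*(b) $R\ge1$ and Rule P gives $K(\varepsilon)\ge c_n\,\varepsilon^{-\max\{4/3,\,2-2/n\}}$.*

*Proof.* Example 5.1 proves (b) for $n=2$. Take $p=n$ for (a), and $p=n-1$ for (b) with $n\ge3$. Write $x=(x',x'')\in\mathbb R^p\times\mathbb R^{n-p}$, and let $s,h,H$ be as in Lemma 5.2.

We choose a small $\alpha$, a large $L$, a small $\beta$, and a small $\theta$, in this order and depending only on $n$. Then we let $h$ be small. Put

$$\tau=\theta h^{n+1-s},\qquad\xi=\tau h^{s-1}=\theta h^n.$$

*Step 1: a measure with the desired objective.* Let $\chi_1$ be a smooth radial cutoff with values in $[0,1]$, supported in $B_{1/2}$ and equal to 1 on $B_{1/3}$. Define

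$$g_1=\alpha\chi_1(x)(\|x''\|^2-1),\qquad g=g_1+2\tau\chi_1(x)H(x'),$$

$$\varphi_1=\sqrt{\langle x\rangle^2-g_1}-\langle x\rangle,\qquad\varphi_2=\sqrt{\langle x\rangle^2-g}-\sqrt{\langle x\rangle^2-g_1}.$$

The function $\varphi_1$ is smooth and even, with $\|\varphi_1\|_*\le C\alpha$. By Lemma 5.2(a),

$$\|\varphi_2\|_{C^s}\le C\tau,\qquad\|\varphi_2\|_\infty+\|g-g_1\|_\infty\le C\theta h^{n+1-p}. \tag{5.1}$$

Fix a smooth kernel $\omega$ supported in $B_1$, with integral 1 and vanishing moments of orders $1,\dots,n$. Let $\tilde\varphi_2$ be the mollification of $\varphi_2$ by $\omega$ at scale $\beta h$. Subtracting Taylor polynomials of $\varphi_2$ inside the convolutions gives

$$\|\tilde\varphi_2-\varphi_2\|_{C^1}\le C\beta^{s-1}\xi,\qquad\|\mathcal L\tilde\varphi_2\|_\infty\le C\tau(\beta h)^{s-n-1}=C\theta\beta^{s-n-1}.$$

The second estimate uses the vanishing moments of $\mathcal L\omega$ and the finiteness of $\int\|y\|^s|\mathcal L\omega|$. The latter follows from (4.2), since $s<n+1$.

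For small $\theta$, the function $\varphi_0=\varphi_1+\tilde\varphi_2$ thus has $\|\varphi_0\|_*\le C\alpha$. Let $\nu$ be the measure given by Proposition 4.2. By (4.1),

$$\|F_\nu-c_\nu-g\|_{C^1(B_1)}\le C\beta^{s-1}\xi.$$

For large $L$, we have $F_\nu\ge c_\nu-\alpha/4$ outside $B_1$. The covariance of $\nu$ is at least $cI$ by part (b) of the proposition. By part (d) and (5.1), $\|\int\|a\|^2a\,d\nu\|\le C_L\theta h$.

*Step 2: clearing a slab, only when $p=n-1$.* Put $b=\beta\theta^{1/n}h$. Let $t_1,\dots,t_{2n}$ be the Gauss–Legendre nodes on $[-1,1]$, with Lagrange polynomials $l_j$. No node is zero, and $\int_{-1}^1l_j>0$.

For each $\|a'\|\le1$, replace the measure $\psi(a',t)\,dt$ on the segment $|t|\le b$ by atoms at $(a',bt_j)$ with weights

$$\int_{-b}^bl_j(t/b)\,\psi(a',t)\,dt.$$

These weights are positive, because $\psi/\psi_0$ is close to 1 and $\psi_0$ is nearly constant on the segment. The replacement preserves integrals of polynomials in $t$ of degree at most $2n-1$. In particular, it preserves all moments of $\nu$ of order at most three.

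By Taylor's theorem on each segment, $\int u_a(x)\,d\nu$ changes by at most

$$C\int_{\mathbb R^{n-1}}b\,\min\{1,(b/\|x'-a'\|)^n\}\,da'\le Cb^n.$$

In the same way, $\mathcal I\nu(x)$ changes by at most $Cb^{n+1}$ everywhere, and by at most $Cb^{n+2}\|x\|^{-n}$ when $\|x\|\ge3$. Thus $F_\nu$ on $\mathbb R^n$ and $v_\nu$ on $B_1$ change by at most $Cb^n=C\beta^n\xi$. We keep the name $\nu$ for the new measure. It gives no mass to $\{a\in B_1:|a''|<cb\}$.

Choose $\beta$ so that the errors on $B_1$ from Steps 1 and 2 total at most $\sigma_0\xi/2$.

*Step 3: finitely many points.* Draw $m$ independent points from $\nu$. A uniformly bounded semialgebraic family of functions is a VC-subgraph class. For such a class, the expected supremum of the difference between empirical and true means is $O(m^{-1/2})$ [15, Theorems 2.6.7 and 2.14.1].

Apply this on $B_L$ to the functions $\|x-a\|-\|x\|$, their squares, and the coordinates of $u_a(x)$, all indexed by $x\in\mathbb R^n$, and to the monomials of degree at most three. When $p=n-1$, also add the origin as a data point, which changes all these means by $O(1/m)$. With $m$ a large constant multiple of $\xi^{-2}$, we obtain a data set for which

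$$\|v-\tfrac12\nabla g\|\le\sigma_0\xi,\qquad|F-c_\nu-g|\le\xi\qquad\text{on }B_1, \tag{5.2}$$

$$F\ge c_\nu-\alpha/3\qquad\text{outside }B_1. \tag{5.3}$$

Its covariance is at least $cI$, and (2.1) gives $\|x_{\rm sls}\|\le C_L\theta h\le\sigma_0h$. On $B_{\sigma_0h}$ we have $F\le c_\nu-\alpha/2$, while $\lambda\ge c_\nu-\alpha/3$ by (5.3). So Assumption A holds, and Rule S starts in $B_{\sigma_0h}$.

*Step 4: the output of Rule P when $p=n-1$.* A data point $a\ne0$ in $B_1$ has $|a''|\ge cb$. Since $g_1(a)\ge\alpha(|a''|^2-1)$, estimates (5.1) and (5.2) give

$$F(a)-F(0)\ge c\alpha\beta^2\theta^{2/n}h^2-C\theta h^2-2\theta h^n.$$

This is positive for small $\theta$, because $2/n<1$. Together with (5.3), it shows that the origin is the unique best data point. Also $F(0)<\lambda$, so Rule P backtracks from the origin.

Dilate the data by $1/(\sigma_0h)$. Then $R\ge1$, and the output of Rule P, expressed in the original units, lies in $B_{\sigma_0h}$. The iteration and the stopping test commute with dilations, so we continue in the original units.

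*Step 5: the trajectory.* On $B_{1/3}$ we have $\frac12\nabla g=(\tau\nabla H(x'),\,\alpha x'')$. As long as $x_k\in B_{1/3}$, (5.2) therefore gives

$$x'_{k+1}=x'_k-\tau(\nabla H(x'_k)+e_k),\qquad\|e_k\|\le\sigma_0h^{s-1},$$

$$\|x''_{k+1}\|\le(1-\alpha)\|x''_k\|+\sigma_0\xi.$$

Since $\xi\le\alpha h$, the bound $\|x''_k\|\le\sigma_0h$ persists. Hence $x_k$ stays in $B_{1/3}$ while $x'_k$ stays in $B_{1/5}$, and Lemma 5.2(b) applies. The first $c\,h^{1-n-p}$ steps all have length at least $\xi/3$.

Finally, $R\le2L$. Take the smallest admissible $h$ with $\xi/3>2L\varepsilon$. Then $h$ is of order $\varepsilon^{1/n}$, the number of points is $O(\varepsilon^{-2})$, and

$$K(\varepsilon)\ge c\,\varepsilon^{-(n+p-1)/n}.$$

The choices $p=n$ and $p=n-1$ give (a) and (b). ∎

## 6. Concluding remarks

Theorems 3.3, 3.6, and 5.3 establish the exponents in Table 1. The convergence theorem of Beck and Pan can thus be supplemented by a rate that is uniform in the data. With their initialization procedure the exponent is $4/3$ in both physical dimensions, and no analysis can lower it.

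For Rule P with $n\ge3$, we have not determined the factor hidden in $\varepsilon^{-\eta}$. The lower bounds concern this particular method and do not exclude faster algorithms. Apart from Example 5.1, they use many points and large residuals, so better bounds may hold for fixed $m$ or under a noise model.

## Appendix. Proof of Lemma 5.2

As in Whitney's example [16], we lead a curve through nested blocks separated by gaps. Here the gaps are wide enough that arc length along the curve extends to a $C^s$ function, and narrow enough that the curve still fills a fixed proportion of its box at unit scale.

**Lemma A.1.** *For $N\ge2$ a power of two, there is a smooth unit speed curve $\Gamma:[0,t_N]\to\mathbb R^p$ of diameter at most $CN$, with $N^p\le t_N\le CN^p$, whose derivatives of each positive order are bounded independently of $N$, and such that*

$$|t-t'|\le C(\rho+\rho^s),\qquad\rho=\|\Gamma(t)-\Gamma(t')\|. \tag{A.1}$$

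*Proof.* Order the grid $\{0,\dots,N-1\}^p$ along a Hilbert curve [5]. Consecutive points are neighbors, and the points of each dyadic block are visited consecutively.

Stretch every coordinate axis as follows. If $2^j$ is the largest power of two dividing $z$, give the gap between $z-1$ and $z$ the *level* $j$ and the length $w_j=10\cdot2^{jp/s}$. Since $p<s$, the stretched grid has diameter at most $C\sum_jN2^{-j}w_j\le CN$. Join consecutive points by straight edges. We first prove (A.1) for this polygon.

An edge of level $i$ leaves a dyadic block of side $2^i$, and each block is left at most once. So the part of the polygon inside a block of side $2^{j+1}$ has length at most

$$\sum_{i\le j}2^{(j+1-i)p}w_i\le C2^{jp}\le Cw_j^s.$$

In particular, the total length is at most $CN^p$. If this block is the smallest one containing two given vertices, then a gap of level $j$ separates them. This proves (A.1) for vertices.

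Now take any two points of the polygon at distance $\rho$. The case of a common edge is trivial. Suppose that they are interior to different edges crossing the same gap, of level $j$. The endpoints of these edges on one side of the gap lie in different blocks of side $2^j$, since otherwise the polygon would pass twice between the same two blocks. Hence $w_j\le\rho$, and each point is within $\rho$ of an endpoint of its edge.

In every other case, if one point lies inside a gap, then the other lies outside that gap. So again each point is within $\rho$ of an endpoint of its edge. In all cases, (A.1) follows from the estimate for two vertices at distance at most $3\rho$.

Finally, round each right-angle corner within distance 1 of its vertex, using one fixed smooth arc. All gaps have length at least 10, so the rounding is effected by a bi-Lipschitz map of $\mathbb R^p$ with constants independent of $N$. It therefore preserves (A.1). The resulting length is at least $8(N^p-1)\ge N^p$. ∎

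*Proof of Lemma 5.2.* Translate so that $\Gamma(2)=0$. By (A.1) and the derivative bounds, there is $\sigma_0\in(0,1/10]$, independent of $N$, such that every $y$ within $3\sigma_0$ of $\Gamma([1,t_N-1])$ has a unique nearest point $\Gamma(t(y))$ on the curve. On this neighborhood, $t(y)$ and $q(y)=\operatorname{dist}(y,\Gamma)^2$ are smooth, their derivatives of each positive order are bounded independently of $N$, and

$$\tfrac12\le\|\nabla t\|\le2,\qquad\nabla t^T\nabla q=0,\qquad\|\nabla q\|^2=4q.$$

Let $\Omega$ be the closed $\sigma_0$-neighborhood of $\Gamma([1,t_N-1])$, and put $G=q-t$.

(a) Let $T_{y'}$ be the Taylor polynomial of $G$ of degree $p$ at $y'$. For $y,y'\in\Omega$ and $0\le j\le p$,

$$\|\nabla^j(G-T_{y'})(y)\|\le C\|y-y'\|^{s-j}. \tag{A.2}$$

If $\|y-y'\|\le\sigma_0$, this is Taylor's theorem. Otherwise (A.1) gives $|G(y)-G(y')|\le C\|y-y'\|^s$, and the remaining terms are at most $C\|y-y'\|^{p-j}$.

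Choose $c_0$ so that $h\Omega\subseteq B_{1/5}$ for $h=c_0/N$, and define $H(z)=h^sG(z/h)$ on $h\Omega$. Inequality (A.2) is invariant under this scaling. Moreover, $H$ and its derivatives up to order $p$ are at most $Ch^{s-p}=Ch^{1/2}$ on $h\Omega$.

Whitney's extension theorem [14, Chapter VI, section 2.3, Theorem 4] states that a bounded jet satisfying (A.2) on a closed set extends to a function in $C^s(\mathbb R^p)$, with a norm bound independent of the set. Off the set, the extension constructed there is a combination of Taylor polynomials of the jet, with nonnegative weights of sum at most one. This gives both bounds in (a).

(b) Put $y_k=z_k/h$ and $\tau'=\tau h^{s-2}\le h^{1/2}$. While the iterates $y_k$ remain in $\Omega$,

$$y_{k+1}=y_k-\tau'(\nabla G(y_k)+\tilde e_k),\qquad\|\tilde e_k\|\le\sigma_0.$$

Initially $q(y_0)\le\sigma_0^2$ and $t(y_0)\in[1,3]$. Suppose that $q\le\sigma_0^2$ and $1\le t\le t_N-2$ at $y_0,\dots,y_k$, so that these points lie in $\Omega$. For small $h$, Taylor's theorem and $2\sigma_0\sqrt q\le q+\sigma_0^2$ give

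$$q(y_{k+1})\le(1-3\tau')q(y_k)+\tau'\sigma_0^2+C\tau'^2\le\sigma_0^2,$$

$$t(y_{k+1})-t(y_k)=\tau'(\|\nabla t\|^2-\nabla t^T\tilde e_k)+O(\tau'^2)\in[0,5\tau'].$$

So the iterates remain in $\Omega$ for all $k\le(t_N-5)/(5\tau')$, and this bound is at least $c\,h^{2-s-p}/\tau$. On $\Omega$ we have $\|\nabla G+\tilde e_k\|\ge\frac12-\frac1{10}>\frac13$, which gives the asserted step length. ∎
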